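\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Saddle Point Escape in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed approximate implicit differentiation (AID) is a basic method for nonconvex-strongly-convex bilevel optimization. Huang, Chen, Ji, Ma and Lai showed that, with high probability, it visits an $\epsilon$-local minimum within $\tO(\kappa^3\epsilon^{-2})$ iterations. In this paper, we give a short, self-contained proof of their theorem for the same algorithm, assumptions and parameters. The main observation is that the distance between two gradient descent trajectories is almost log-convex in time, because Hessians are symmetric. Two short trajectories that begin to separate therefore keep separating at nearly the same rate. As a by-product, the fourth power of the logarithm in the iteration bound improves to a square.
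\end{abstract}

\section{Introduction}

Many learning tasks, such as hyperparameter tuning and meta learning, contain one optimization problem inside another. They lead to the bilevel problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^n}g(x,y).
\end{equation}
Here $g(x,\cdot)$ is strongly convex with condition number $\kappa$, while $\Phi$ may be nonconvex. A point where the hypergradient $\nabla\Phi$ is small can be a saddle point, so one asks for a curvature bound as well.

\begin{definition}[$\epsilon$-local minimum]
Let $\nabla^2\Phi$ be $\rho_\phi$-Lipschitz. A point $x$ is an $\epsilon$-local minimum of \eqref{eq:problem} if
\[
\|\nabla\Phi(x)\|\le\epsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho_\phi\epsilon}.
\]
\end{definition}

The main theorem of Huang, Chen, Ji, Ma and Lai \cite[Theorem 2.5]{huang} says that perturbed AID visits such a point within $\tO(\kappa^3\epsilon^{-2})$ iterations. Its proof adapts the analysis of perturbed gradient descent by Jin et al.\ \cite{jin21}, which is the simplest earlier argument we know. That analysis couples two trajectories and confines them to a ball by means of function values. It then freezes the Hessian at the saddle point, expands the difference of the trajectories into a leading term and a sum of propagated errors, and shows that the leading term dominates.

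Our proof keeps the coupling and needs no expansion. If $A$ is symmetric and $w_{t+1}=Aw_t$, then
\begin{equation}\label{eq:idea}
\|w_{t+1}\|^2=\langle w_t,w_{t+2}\rangle\le\|w_t\|\,\|w_{t+2}\|,
\end{equation}
so the growth factor $\|w_{t+1}\|/\|w_t\|$ never decreases. If $A$ changes with time, the factor decreases by at most the total variation of $A$. For the difference of two gradient descent trajectories, that variation is controlled by the distance they travel.

\subsection{Our Contributions}

We reprove \cite[Theorem 2.5]{huang} in full. Beyond calculus and elementary probability, we use only the textbook convergence rate of the conjugate gradient (CG) method.
\begin{itemize}
\item[(i)] We derive the escape lemma from \eqref{eq:idea}. Negative curvature is used once, at the first step, and function values do not appear. The rest of the outer analysis compares two bounds on the length of the whole trajectory. It needs no separate estimate for the cost of a perturbation or of a failed escape.
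\item[(ii)] We obtain all bilevel estimates from one Lagrangian. The second derivative of $y^*$, which accounts for most of the smoothness calculation in \cite{huang}, cancels and is never estimated.
\item[(iii)] The same proof gives a sharper bound. The iteration counts of \cite{huang,jin21} contain a factor $\iota^4$, where $\iota$ is a logarithmic parameter. Enlarging $\iota$ by a constant factor reduces this to $\iota^2$.
\end{itemize}

\subsection{Related Work}

\textbf{Escaping Saddle Points.} Comparing two trajectories that differ along the most negative eigenvector, and concluding that the bad perturbations form a thin set, is due to Jin et al.\ \cite{jin17,jin21}. We use both ideas. Our Lemma \ref{lem:length} is their ``improve or localize'' inequality, applied once to the whole run. Davis, D\'iaz and Drusvyatskiy \cite{davis} extended the argument of \cite{jin21} to inexact gradients. Zhang and Li \cite{zhang} reduced the logarithmic factors with a different algorithm, which runs a Hessian power method.

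\textbf{Growth Along a Trajectory.} Inequality \eqref{eq:idea} is a classical property of the power method. Dixit, G\"urb\"uzbalaban and Bajwa \cite{dixit} proved a related monotonicity for the distance from a single trajectory to a nondegenerate saddle point. Path length and accumulated Hessian variation also appear in recent work on stepsize rules for first-order stationarity \cite{he,liu}. We have not seen \eqref{eq:idea} applied to the coupled trajectories of \cite{jin17}.

\textbf{Bilevel Optimization.} Convergence rates of AID to stationary points, including the $\cO(\kappa^3)$ smoothness of $\Phi$, go back to Ghadimi and Wang \cite{ghadimi}. Warm starts were analyzed by Ji, Yang and Liang \cite{ji}. After \cite{huang}, second-order guarantees were obtained for accelerated \cite{yang}, fully first-order \cite{chen} and cubic regularized \cite{bi} methods. The Lagrangian formula for $\nabla^2\Phi$ that we use is the standard reduced Hessian formula of adjoint calculus \cite[Chapter 1]{hinze}.

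\textbf{Notation.} Vectors in $\R^d$ and $\R^n$ carry the Euclidean norm, and multilinear maps carry the operator norm. We write $\ball(r)$ for the ball of radius $r$ about $0\in\R^d$, and $\kappa=\ell/\mu$. As in \cite{huang}, orders in $\kappa$ and $\epsilon$ treat the other problem constants as fixed, and $\tO$ suppresses logarithms.

\section{Escape Saddle Points with Perturbed AID}\label{sec:main}

Algorithm \ref{alg} is the AID option of \cite[Algorithm 1]{huang}, with the perturbation and the gradient step written as one update. Both inner solvers start from their previous outputs.

\begin{algorithm}[ht]
\caption{Perturbed AID \cite{huang}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,y_{-1},v_{-1}$; integers $K,D,N,T$; step sizes $\tau,\eta$; accuracy $\epsilon$; radius $r$. Set $k_{\rm pert}=0$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Get $y_k$ by $D$ gradient steps of size $\tau$ on $g(x_k,\cdot)$, starting from $y_{k-1}$.
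\STATE Get $v_k$ by $N$ CG steps on $\nabla_y^2g(x_k,y_k)v=\nabla_yf(x_k,y_k)$, starting from $v_{k-1}$.
\STATE $G_k=\nabla_xf(x_k,y_k)-\nabla^2_{xy}g(x_k,y_k)v_k$, \quad $u_k=0$.
\IF{$\|G_k\|\le\frac45\epsilon$ and $k-k_{\rm pert}>T$}
\STATE Draw $u_k\sim\mathrm{Uniform}(\ball(r))$ and set $k_{\rm pert}=k$.
\ENDIF
\STATE $x_{k+1}=x_k-\eta(G_k+u_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The hypotheses are those of \cite{huang}. The finiteness of $\Delta$ is implicit there.

\begin{assumption}\label{ass}
The gap $\Delta=\Phi(x_0)-\inf\Phi$ is finite, and the following hold. Each Lipschitz condition refers to both $x$ and $y$.
\begin{itemize}
\item[(i)] $g$ is three times differentiable, and each $g(x,\cdot)$ is $\mu$-strongly convex.
\item[(ii)] $f$ is twice differentiable and $M$-Lipschitz.
\item[(iii)] $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz.
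\item[(iv)] $\nabla_x^2f$, $\nabla_{xy}^2f$, $\nabla_y^2f$, $\nabla_{xy}^2g$ and $\nabla_y^2g$ are $\rho$-Lipschitz.
\item[(v)] $\nabla^3_{xxy}g$, $\nabla^3_{xyy}g$ and $\nabla_y^3g$ are $\nu$-Lipschitz.
\end{itemize}
\end{assumption}

The bilevel structure enters only through the next two lemmas. Put $\ell_1=\ell+\rho M/\mu$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Under Assumption \ref{ass}, $\nabla\Phi$ and $\nabla^2\Phi$ are Lipschitz with respective constants
\[
(1+\kappa)^2\ell_1=\cO(\kappa^3)\qquad\text{and}\qquad(1+\kappa)^3\Big(\rho+\frac{\nu M+3\rho\ell_1}{\mu}\Big)=\cO(\kappa^5).
\]
\end{lemma}

\begin{lemma}[Hypergradient Error]\label{lem:error}
Let Assumption \ref{ass} hold, let $\tau=1/\ell$ and $\zeta>0$, and put
\begin{gather*}
V=\|v_{-1}\|+3M/\mu,\qquad Y=\|y_{-1}-y^*(x_0)\|+2\kappa\eta(M+\ell V+r),\\
Q=2+\big(2\ell V+(1+\kappa)\ell_1Y\big)/\zeta.
\end{gather*}
If $D\ge\kappa\log Q$ and $N\ge\sqrt\kappa\log(2\sqrt\kappa\,Q)$, then $\|G_k-\nabla\Phi(x_k)\|\le\zeta$ for every $k$ and every outcome of the perturbations.
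\end{lemma}

From now on, $L_\phi$ and $\rho_\phi$ are any positive Lipschitz constants of $\nabla\Phi$ and $\nabla^2\Phi$, for instance those of Lemma \ref{lem:smooth}. Write $\gamma=\sqrt{\rho_\phi\epsilon}$. We keep the standing assumption $\gamma\le L_\phi$ of \cite{huang}. Given $\delta\in(0,1)$, we also keep their parameters:
\begin{equation}\label{eq:par}
\tau=\frac1\ell,\qquad\eta=\frac1{L_\phi},\qquad r=\frac{\epsilon}{400\iota^3},\qquad T=\Big\lceil\frac{\iota}{\eta\gamma}\Big\rceil,
\end{equation}
where $\iota>1$ is any number with
\begin{equation}\label{eq:iota}
\delta\ge\frac{L_\phi\sqrt d}{\gamma}\,\iota^2\,2^{8-\iota}.
\end{equation}

\begin{theorem}[\textbf{Convergence of Perturbed AID}]\label{thm}
Let Assumption \ref{ass}, \eqref{eq:par} and \eqref{eq:iota} hold, and choose $D,N$ as in Lemma \ref{lem:error} with $\zeta=2^{-\iota}r/T$. With probability at least $1-\delta$, one of $x_0,\dots,x_{K-1}$ is an $\epsilon$-local minimum, where
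\begin{equation}\label{eq:K}
K=8(T+1)+\Big\lceil2^{14}\iota^4\,\frac{L_\phi\Delta}{\epsilon^2}\Big\rceil.
\end{equation}
If moreover $\delta\ge(L_\phi\sqrt d/\gamma)\,\iota^3\,2^{9-\iota/2}$, then $2^{14}\iota^4$ can be replaced by $2^{12}\iota^2$.
\end{theorem}

Both conditions on $\iota$ can be met with $\iota=\cO(\log(2dL_\phi/(\gamma\delta)))$. Then $\log Q$ is logarithmic in all parameters. Displaying only $\epsilon$ inside the logarithms, as in \cite{huang}, we obtain from Lemma \ref{lem:smooth}
\[
D=\cO(\kappa\log\epsilon^{-1}),\qquad N=\cO(\sqrt\kappa\log\epsilon^{-1}),\qquad K=\tO(\kappa^3\epsilon^{-2}).
\]
This is \cite[Theorem 2.5]{huang}. Multiplying $K$ by the cost of one iteration gives the oracle counts.

\begin{corollary}
With probability at least $1-\delta$, Algorithm \ref{alg} visits an $\epsilon$-local minimum using $\tO(\kappa^3\epsilon^{-2})$ gradients of $f$, $\tO(\kappa^4\epsilon^{-2})$ gradients of $g$, $\tO(\kappa^3\epsilon^{-2})$ Jacobian-vector products and $\tO(\kappa^{3.5}\epsilon^{-2})$ Hessian-vector products.
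\end{corollary}

\begin{remark}
In \cite{huang}, condition \eqref{eq:iota} is used to bound the failure probability of one escape. Our proof shows that it suffices for the whole run, with no union bound over escapes.
\end{remark}

\subsection{Proof sketch}

We show that the average step is short, and that this is unlikely unless an $\epsilon$-local minimum is visited. Complete proofs are in Appendix \ref{app:proofs}.

Work in the setting of Theorem \ref{thm}. Take $\alpha=1/(8\iota)$ for its first claim and $\alpha=1/4$ for its second, and define the reference step length
\[
\sigma=\frac{\alpha\eta\epsilon}{2\iota}.
\]

\begin{lemma}[Total Length]\label{lem:length}
If $K>64\eta\Delta/\sigma^2$, then $\sum_{k<K}\|x_{k+1}-x_k\|<K\sigma/4$ for every outcome of the perturbations.
\end{lemma}

A perturbation at iteration $k$ opens a \emph{window}, which consists of the steps $k,\dots,k+T$. Windows are disjoint. Call the window \emph{stuck} if
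\[
\lambda_{\min}(\nabla^2\Phi(x_k))<-\gamma\qquad\text{and}\qquad\sum_{j=k}^{k+T}\|x_{j+1}-x_j\|<(T+1)\sigma.
\]

\begin{lemma}[Escaping Saddle Points]\label{lem:escape}
Given the history before its perturbation is drawn, a window is stuck with probability at most
\[
p=800\,\alpha\iota^3\,\frac{L_\phi\sqrt d}{\gamma}\,2^{-(1-2\alpha)\iota}.
\]
\end{lemma}

Suppose no $\epsilon$-local minimum is visited. Apart from the two ends of the run, the steps outside stuck windows then have average length at least $\sigma$. By Lemma \ref{lem:length}, stuck windows must fill more than half of the run. By Lemma \ref{lem:escape} and Markov's inequality, this has probability at most $2p\le\delta$.

\section{Conclusion}

We have reproved the convergence theorem for perturbed AID from the symmetry of the Hessian, a bound on the length of the trajectory, and a Lagrangian identity. Lemmas \ref{lem:length} and \ref{lem:escape} use only the smoothness of $\Phi$ and a uniform bound on the gradient error. The argument and its $\iota^2$ bound therefore apply to any gradient estimator of that accuracy, including exact gradients in single-level problems.

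\appendix

\section{Preliminaries}

Give pairs $z=(x,y)$ the norm $\|x\|+\|y\|$. The norm of a multilinear map in $z$ is then the largest norm of its blocks. With $h=\nabla_yg$, Assumption \ref{ass} gives
\[
\|\nabla f\|\le M,\qquad\|\nabla^2f\|,\ \|\nabla h\|\le\ell,\qquad\|\nabla^2h\|\le\rho.
\]
Also, $\nabla^2f$ and $\nabla h$ are $\rho$-Lipschitz, and $\nabla^2h$ is $\nu$-Lipschitz. Define the Lagrangian and the multiplier
\[
\cL_v(z)=f(z)-\langle v,h(z)\rangle,\qquad v^*(z)=\nabla_y^2g(z)^{-1}\nabla_yf(z).
\]
Then $\|v^*(z)\|\le M/\mu$ and $\nabla_y\cL_v(z)=\nabla_y^2g(z)(v^*(z)-v)$. Moreover, $\|\nabla^2\cL_v\|\le\ell_1$ whenever $\|v\|\le M/\mu$. For $v=v^*(z')$ we have $\nabla_y\cL_v(z')=0$, and therefore
\begin{equation}\label{eq:vlip}
\|v^*(z)-v^*(z')\|\le\frac1\mu\|\nabla_y\cL_v(z)\|\le\frac{\ell_1}{\mu}\|z-z'\|.
\end{equation}

We also need the rates of the inner solvers. A gradient step of size $1/\ell$ on $g(x,\cdot)$ is a $(1-1/\kappa)$-contraction, since its Jacobian is $I-\nabla_y^2g/\ell$. For a symmetric linear system with spectrum in $[\mu,\ell]$, $N$ steps of CG multiply the Euclidean distance to the solution by at most
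\[
2\sqrt\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\le2\sqrt\kappa\,e^{-N/\sqrt\kappa};
\]
see \cite[Section 5.1]{nocedal}.

\section{Proofs of Results in Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:smooth}}

\begin{proof}
Let $z(x)=(x,y^*(x))$. Since $h(z(x))=0$, the implicit function theorem shows that $y^*$ is $C^2$. Let $J$ and $Z=\binom IJ$ be the Jacobians of $y^*$ and $z$. From $\nabla h(z)Z=0$ we get $\|J\|\le\kappa$ and $\|Z\|\le1+\kappa$.

For every fixed $v$ we have $\Phi(x)=\cL_v(z(x))$, so
\[
\nabla\Phi=\nabla_x\cL_v+J^\top\nabla_y\cL_v,\qquad
\nabla^2\Phi=Z^\top(\nabla^2\cL_v)Z+\sum_i(\partial_{y_i}\cL_v)\nabla^2y_i^*.
\]
At a given $x$, choose $v=v^*(z(x))$. Then $\nabla_y\cL_v=0$, which leaves
\begin{equation}\label{eq:adjoint}
\nabla\Phi(x)=\nabla_x\cL_v(z(x)),\qquad\nabla^2\Phi(x)=Z^\top WZ,\qquad W:=\nabla^2\cL_v(z(x)).
\end{equation}
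Thus $\|\nabla^2\Phi\|\le(1+\kappa)^2\ell_1$, which is the first claim.

Use primes for the same objects at a second point $x'$, and put $s=\|z-z'\|\le(1+\kappa)\|x-x'\|$. The identity $\nabla_y^2g(z)(J-J')=(\nabla h(z')-\nabla h(z))Z'$ and the bound \eqref{eq:vlip} give, respectively,
\[
\|Z-Z'\|\le\frac{\rho(1+\kappa)}{\mu}\,s,\qquad\|W-W'\|\le\Big(\rho+\frac{\nu M}{\mu}+\frac{\rho\ell_1}{\mu}\Big)s.
\]
The second claim follows on substituting these into
\[
\|Z^\top WZ-Z'^\top W'Z'\|\le(1+\kappa)^2\|W-W'\|+2(1+\kappa)\ell_1\|Z-Z'\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}

\begin{proof}
By the choice of $D$ and $N$, each inner solver divides the distance to its target by at least $Q\ge2$. Put $z_k=(x_k,y_k)$. The CG target $v^*(z_k)$ has norm at most $V/3$. If $\|v_{k-1}\|\le V$, it follows that $\|v_k\|\le V/3+\frac12(V+V/3)=V$. Hence, for all $k$,
\[
\|v_k\|\le V,\qquad\|v_k-v^*(z_k)\|\le2V/Q,\qquad\|x_{k+1}-x_k\|\le\eta(M+\ell V+r).
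\]
Since $y^*$ is $\kappa$-Lipschitz, the target $y^*(x_k)$ moves by at most $Y/2$ per iteration. By induction, $\|y_{k-1}-y^*(x_k)\|\le Y$ and $\|y_k-y^*(x_k)\|\le Y/Q$ for all $k$.

Finally, $G_k=\nabla_x\cL_{v_k}(z_k)$. With $v=v^*(z(x_k))$, equations \eqref{eq:adjoint} and \eqref{eq:vlip} give
\[
\|G_k-\nabla\Phi(x_k)\|\le\ell\|v_k-v\|+\ell_1\|z_k-z(x_k)\|
\le\ell\Big(\frac{2V}{Q}+\frac{\ell_1Y}{\mu Q}\Big)+\frac{\ell_1Y}{Q}\le\zeta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:length}}

Since $\delta<1$ and $\gamma\le L_\phi$, condition \eqref{eq:iota} forces $\iota>8$. Both choices of $\alpha$ therefore lie in $[1/(8\iota),1/4]$, and
\begin{equation}\label{eq:sigma}
48\eta r\le\sigma\le\tfrac45\eta\epsilon.
\end{equation}

\begin{proof}
Let $s_k=x_{k+1}-x_k$. By Lemma \ref{lem:error} and \eqref{eq:sigma}, $\|\nabla\Phi(x_k)+s_k/\eta\|\le\zeta+r\le\sigma/(16\eta)$. Smoothness then gives
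\[
\Phi(x_k)-\Phi(x_{k+1})\ge-\langle\nabla\Phi(x_k),s_k\rangle-\frac{\|s_k\|^2}{2\eta}\ge\frac{8\|s_k\|^2-\sigma\|s_k\|}{16\eta}.
\]
Let $m$ be the mean of $\|s_0\|,\dots,\|s_{K-1}\|$. Summing, and using $\sum_k\|s_k\|^2\ge Km^2$, we get $16\eta\Delta\ge Km(8m-\sigma)$. If $m\ge\sigma/4$, this yields $K\le64\eta\Delta/\sigma^2$, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Lemma \ref{lem:escape}}

\begin{proof}
Put $\theta=\eta\gamma\le1$, $S=\alpha\sqrt{\epsilon/\rho_\phi}$ and $\omega=2^{1-(1-2\alpha)\iota}S$. Our parameters satisfy
\begin{equation}\label{eq:scales}
(T+2)\sigma\le\frac{2\iota\sigma}{\theta}=S,\qquad
\eta\rho_\phi S=\alpha\theta,\qquad
\frac{4\eta\zeta T}{\omega}\le\frac{2\eta r}{S}=\frac{\theta}{200\alpha\iota^3}\le\alpha\theta.
\end{equation}
Fix the history, and shift indices so that the window opens at $x_0$. We may assume that $\nabla^2\Phi(x_0)$ has an eigenvector $e_1$ with eigenvalue below $-\gamma$. We claim that if two perturbations $u,u'$ both make the window stuck and $u-u'$ is parallel to $e_1$, then $\eta\|u-u'\|\le\omega$.

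Suppose not. The two trajectories $(x_t)$ and $(x_t')$, $0\le t\le T+1$, start at $x_0$, and each has length less than $S$. Define
\[
w_t=x_t-x_t',\qquad A_t=I-\eta\int_0^1\nabla^2\Phi\big(sx_t+(1-s)x_t'\big)\,ds,\qquad a_t=\|A_t-A_{t-1}\|.
\]
Then $\|w_1\|>\omega$ and $\|A_0w_1\|\ge(1+\theta)\|w_1\|$. Steps $1,\dots,T$ are unperturbed, so Lemma \ref{lem:error} gives
\begin{equation}\label{eq:rec}
\|w_{t+1}-A_tw_t\|\le2\eta\zeta\qquad(1\le t\le T).
\end{equation}
Also $a_t\le\frac12\eta\rho_\phi(\|x_t-x_{t-1}\|+\|x_t'-x_{t-1}'\|)$, so $\sum_{t=1}^Ta_t\le\eta\rho_\phi S=\alpha\theta$.

We show that the growth factors $q_t=\|w_{t+1}\|/\|w_t\|$ satisfy
\begin{equation}\label{eq:growth}
q_t\ \ge\ 1+\theta-\sum_{j=1}^t\Big(a_j+\frac{4\eta\zeta}{\omega}\Big)\ \ge\ 1+(1-2\alpha)\theta\qquad(1\le t\le T).
\end{equation}
The second inequality follows from \eqref{eq:scales}. The first holds for $t=1$ by \eqref{eq:rec} and the triangle inequality. Suppose it holds up to some $t<T$, so that $\|w_{t+1}\|\ge\|w_t\|>\omega$. Because $A_t$ is symmetric, \eqref{eq:rec} at times $t$ and $t+1$ gives
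\begin{align*}
\|w_{t+1}\|\big(\|w_{t+1}\|-2\eta\zeta\big)
&\le\langle A_tw_t,w_{t+1}\rangle=\langle w_t,A_tw_{t+1}\rangle\\
&\le\|w_t\|\big(\|w_{t+2}\|+a_{t+1}\|w_{t+1}\|+2\eta\zeta\big).
\end{align*}
Dividing by $\|w_t\|\|w_{t+1}\|$ gives $q_{t+1}\ge q_t-a_{t+1}-4\eta\zeta/\omega$, which proves \eqref{eq:growth}.

Since $1+s\ge2^s$ on $[0,1]$ and $\theta T\ge\iota$, it follows that $\|w_{T+1}\|>2^{(1-2\alpha)\iota}\omega=2S$. This is impossible for two paths of length less than $S$ with a common starting point. The claim is proved.

Thus the stuck perturbations meet each line parallel to $e_1$ in a set of diameter at most $\omega/\eta$. Let $b_d$ be the volume of the unit ball in $\R^d$, with $b_0=1$. That ball contains a cylinder of height $2/\sqrt d$ and radius $\sqrt{1-1/d}$, so $b_d\ge2b_{d-1}/\sqrt{ed}\ge b_{d-1}/\sqrt d$. By Fubini's theorem, the window is stuck with probability at most
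\[
\frac{(\omega/\eta)\,b_{d-1}r^{d-1}}{b_dr^d}\le\frac{\omega\sqrt d}{\eta r}=p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Take $K=8(T+1)+\lceil64\eta\Delta/\sigma^2\rceil$. At most $K/(T+1)$ windows lie entirely within the steps $0,\dots,K-1$. Let $B$ be the number of these that are stuck. Applying Lemma \ref{lem:escape} at each possible opening time gives $\mathbb E B\le pK/(T+1)$.

Suppose that none of $x_0,\dots,x_{K-1}$ is an $\epsilon$-local minimum. Discard the first $T+1$ steps, the unfinished last window if there is one, and the $B$ stuck windows. The remaining steps are of two kinds.
\begin{itemize}
\item \textbf{Case 1:} Step $k$ lies in no window. Then $k-k_{\rm pert}>T$ and yet no perturbation was drawn, so $\|G_k\|>\frac45\epsilon$. By \eqref{eq:sigma}, the step has length at least $\sigma$.
\item \textbf{Case 2:} The step lies in a complete window that is not stuck. At its opening point $x_k$ we have $\|\nabla\Phi(x_k)\|\le\frac45\epsilon+\zeta\le\epsilon$. As $x_k$ is not an $\epsilon$-local minimum, $\lambda_{\min}(\nabla^2\Phi(x_k))<-\gamma$. So the steps of this window have average length at least $\sigma$.
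\end{itemize}
Comparing with Lemma \ref{lem:length}, we find $K-(B+2)(T+1)<K/4$. Since $2(T+1)\le K/4$, this implies $B>K/(2(T+1))$. By Markov's inequality, that event has probability at most $2p$.

It remains to substitute $\alpha$. For $\alpha=1/(8\iota)$,
\[
\frac{64\eta\Delta}{\sigma^2}=2^{14}\iota^4\frac{L_\phi\Delta}{\epsilon^2},\qquad
2p=200\cdot2^{1/4}\,\frac{L_\phi\sqrt d}{\gamma}\,\iota^2\,2^{-\iota}\le\delta
\]
by \eqref{eq:iota}. For $\alpha=1/4$, the additional condition on $\iota$ gives
\[
\frac{64\eta\Delta}{\sigma^2}=2^{12}\iota^2\frac{L_\phi\Delta}{\epsilon^2},\qquad
2p=400\,\frac{L_\phi\sqrt d}{\gamma}\,\iota^3\,2^{-\iota/2}\le\delta.\qedhere
\]
\end{proof}

\begin{remark}
The pseudocode of \cite{huang} computes the hypergradient before perturbing, as Algorithm \ref{alg} does, whereas their escape lemma evaluates it at the perturbed point $x_k-\eta u_k$. Theorem \ref{thm} also holds if $G_k$ is recomputed there. In Lemma \ref{lem:error}, consecutive query points remain within $\eta(M+\ell V+r)$ of each other. In Lemma \ref{lem:length}, the error $\zeta+r$ becomes $\zeta+2r$, which is still at most $\sigma/(16\eta)$. In Lemma \ref{lem:escape}, insert the perturbed point into each trajectory as $x_1$. This adds at most $2\eta r\le\sigma$ to its length, which stays below $S$ by \eqref{eq:scales}. The rest of the proof is unchanged.
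\end{remark}

\end{document}
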